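# The exact gain from a shape constraint at the critical tail index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two minimax $\mathbb L^1$ risks studied by Sart. In both, the density lies in a weak Besov class with parameters $\alpha,p$ and has tails of order at most $|x|^{-1/\theta}$. In the first, it is also $s$-monotone outside an interval of positive length, with $1\le s<\alpha$. We show that at the critical index $\theta_0=\alpha/(2\alpha+1-1/p)$ the ratio of the two risks converges to $(\alpha-s)/(\alpha(s+1))$. This holds when the radii of the classes are large enough, for every $p>(\alpha+1)/(2\alpha+1)$ other than $p=1$. Under the same conditions, we give an asymptotic equivalent of each risk as $n\to\infty$ and $\theta\to\theta_0$ jointly. The leading constant is the value of a Gaussian problem. It is not explicit, but it cancels in the ratio.

## 1. Introduction

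Let $X_1,\dots,X_n$ be a sample from a smooth, fat-tailed density $f$ on $\mathbb R$, to be estimated under the $\mathbb L^1$ loss. We ask how much is gained by knowing that the tails of $f$ are monotone, convex or, more generally, $s$-monotone.

Sart [Sar24c] studied this question at the level of rates. His classes involve a smoothness $\alpha$, measured with an exponent $p$, and a tail index $\theta$. Suppose that $1\le s<\alpha$, $p>(\alpha+1)/(2\alpha+1)$ and $p\ne1$, and put
$$\gamma=\frac{\alpha}{2\alpha+1},\qquad \theta_0=\frac{\alpha}{2\alpha+1-1/p}.$$
When $\theta<\theta_0$, the minimax rate is $n^{-\gamma}$ with or without the shape constraint. When $\theta>\theta_0$, the constraint improves the rate by a power of $n$.

The case $\theta=\theta_0$ is left open in [Sar24c]. Theorem 6 and Proposition 7 of that paper place the constrained risk between $n^{-\gamma}$ and $n^{-\gamma}\log n$, while the unconstrained risk is of order $n^{-\gamma}\log n$ by [Sar24b]. These bounds allow the ratio of the two risks to be anywhere between $c/\log n$ and $1$.

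We prove that, for large enough radii, this ratio converges to
$$\rho=\frac{\alpha-s}{\alpha(s+1)}.\tag{1}$$
The logarithm in Sart's upper bound therefore cannot be removed. The constraint divides the risk by an explicit number, which does not depend on $p$, on the radii or on the wavelets. For example, $\rho=1/4$ when $\alpha=2$ and $s=1$. Knowing that the tails are monotone is then asymptotically worth a sample $32$ times larger.

We also describe the passage from one regime to the other. When $\theta-\theta_0$ is of order $1/\log n$, the limiting ratio is $(e^{\rho t}-1)/(e^t-1)$, where $t$ is the limit of an explicit multiple of $(\theta-\theta_0)\log n$.

Shape constraints are often found to be asymptotically useless for sufficiently smooth densities. See Kiefer [Kie82] for rates and Efromovich [Efr01] for the sharp constant under quadratic loss. The effect of tails on rates was studied in [JLL04, GL14, Sar24b], and $\mathbb L^1$ bounds under pure shape constraints are given in [Bir87, BHM22]. The gain from combining shape and smoothness for fat tails is due to Sart [Sar24a, Sar24c]. These results on tails determine the risks at best up to constant factors.

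Our proof follows the minimax Bayes method of Pinsker [Pin80] and of Donoho and Johnstone [DJ98], from whom we also take the idea of renormalizing across resolutions. Gaussian approximations for small densities are studied in [RSH18], although we only need a central limit theorem. Three difficulties remain: the loss does not split over the wavelet coefficients, the local noise level is unknown, and the basis is not orthogonal. We deal with them by estimating finite trees of tapered coefficients on intervals chosen from the data.

Our results concern minimax risks. We do not construct an adaptive estimator attaining the constant, and we do not treat $p=1$.

Section 2 defines the classes and Section 3 states the results. The upper bound is proved in Section 4 and the lower bound in Section 5. We write $\#E$ for cardinality and $|E|$ for Lebesgue measure. The positive constants $c,C$ may vary, and $\asymp$ denotes two-sided bounds with such constants.

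## 2. Classes of functions

**2.1. Wavelets.** We use a biorthogonal wavelet system $\phi,\psi,\bar\phi,\bar\psi$ made of bounded functions supported in $[-L,L]$, where $L\ge1$ is an integer. For some integer $\tau\ge1$, we assume the following.

- $\psi$ is orthogonal to the polynomials of degree less than $\tau$, and $\int\bar\psi=0$.
- $\bar\phi$ and $\bar\psi$ have Lipschitz derivatives of order $\tau-1$.
- The functions $2^{j/2}\bar\psi(2^j\cdot-k)$ form a Riesz basis of $\mathbb L^2$, with dual basis $2^{j/2}\psi(2^j\cdot-k)$.

This covers the bases of [CDF92] used in [Sar24c], as well as smooth compactly supported orthonormal wavelets.

For $\lambda=(j,k)\in\mathbb Z^2$, set
$$\psi_\lambda=\psi(2^j\cdot-k),\qquad \bar\psi_\lambda=2^j\bar\psi(2^j\cdot-k),\qquad S_\lambda=2^{-j}[k-L,k+L],$$
and define $\phi_\lambda,\bar\phi_\lambda$ likewise. For $f\in\mathbb L^1$, the projections $P_jf=\sum_k(\int f\phi_{j,k})\bar\phi_{j,k}$ converge to $f$ in $\mathbb L^1$, and $P_{j+1}f-P_jf=\sum_k(\int f\psi_{j,k})\bar\psi_{j,k}$.

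**2.2. Smoothness and tails.** Let $\|x\|_{p,\infty}=\sup_{u>0}u\,(\#\{k:|x_k|\ge u\})^{1/p}$, with $\|x\|_{\infty,\infty}=\|x\|_\infty$. Let $f_j$ be obtained by averaging $f$ over the intervals $2^{-j}[k-1/2,k+1/2)$. We denote by $\mathscr F^0_\theta$ the set of densities such that, for all $j\ge0$ and $v>0$,
$$\Big\|\Big(\int f\psi_{j,k}\Big)_k\Big\|_{p,\infty}\le R2^{-j(\alpha+1-1/p)},\qquad |\{f_j\ge v\}|\le Mv^{-\theta}.\tag{2}$$
These are the densities of $\mathcal{WB}^\alpha_{p,\infty}(R)\cap\mathcal{WT}_\theta(M)$ in Sart's notation. Since $f_j\to f$ almost everywhere, they satisfy
$$|\{f>v\}|\le Mv^{-\theta}.\tag{3}$$

**2.3. Shape.** A non-negative function $g$ on $(0,\infty)$ is $1$-monotone if it is non-increasing. For $s\ge2$, it is $s$-monotone if $(-1)^ig^{(i)}$ is non-negative, non-increasing and convex for $0\le i\le s-2$.

Fix $a<b$. For $s\ge1$, let $\mathscr F^s_\theta$ consist of the $f\in\mathscr F^0_\theta$ such that $f(a-\cdot)$ and $f(b+\cdot)$ are $s$-monotone. For $p\neq1$, this is Sart's class $\mathscr F^{\alpha,s}_{p,\theta}(a,b,R,M,M)$. The value $s=0$ always means that there is no shape constraint.

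## 3. Main results

**3.1. An equivalent of the minimax risk.** Let
$$\mathcal R_n(\mathscr F)=\inf_{\tilde f}\sup_{f\in\mathscr F}\mathbb E\|\tilde f-f\|_1 .$$
For $\theta$ close to $\theta_0$, we put
$$\kappa=\frac1\theta-1,\qquad \eta=\gamma\Big(\frac1{\theta_0}-\frac1\theta\Big),\qquad \xi_s=\frac{\alpha-s}{(2\alpha+1)[(s+1)\kappa+(2s+1)\eta]},$$
$$\Psi_s(n,\theta)=n^{-\gamma}\int_1^{n^{\xi_s}}x^{\eta-1}\,\mathrm dx .$$
Thus $\Psi_s(n,\theta_0)=\xi_sn^{-\gamma}\log n$. For $\theta\ne\theta_0$, we have $\Psi_s=(n^{-\gamma_s}-n^{-\gamma})/\eta$, where
$$\gamma_s=\gamma-\eta\xi_s=\frac{\alpha+\theta(\alpha s-\alpha+s-s/p)}{1+\alpha+s+\theta(s+2\alpha s-(2s+1)/p)}$$
is the exponent found by Sart to the right of $\theta_0$. So $\Psi_s$ is a divided difference of his two rates.

**Theorem 1.** *Let $s\ge0$ be an integer, $\alpha\in(s,\tau)$, $a<b$, and let $p\in(0,+\infty]$ satisfy*
$$p>\frac{\alpha+1}{2\alpha+1+\alpha s},\qquad p\ne1.\tag{4}$$
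*There exists $K\in(0,\infty)$, depending only on $\alpha,p$ and the wavelets, such that for all $R\ge R_0$ and $M\ge M_0$,*
$$\lim_{n\to\infty,\ \theta\to\theta_0}\frac{\mathcal R_n(\mathscr F^s_\theta)}{\Psi_s(n,\theta)}=K\,R^{1/(2\alpha+1)}M^{\gamma/\theta_0}.$$
*The thresholds $R_0,M_0$ depend only on $\alpha,p,a,b$ and the wavelets.*

The main point is that $K$ does not depend on $s$. The first condition in (4) implies $\alpha>1/p-1$, and amounts to $\theta_0<(\alpha+1)/(2\alpha-s+1)$. The theorem therefore covers the critical curve in Figure 1 of [Sar24c] up to its junction point, with that point and $p=1$ excluded.

No relation between $n$ and $\theta$ is required, so the theorem also says something about fixed $\theta\neq\theta_0$. As $\theta\to\theta_0$, the lower and upper limits in $n$ of $n^{\min\{\gamma,\gamma_s\}}\mathcal R_n(\mathscr F^s_\theta)$ are both equivalent to $KR^{1/(2\alpha+1)}M^{\gamma/\theta_0}/|\eta|$.

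**3.2. The gain from the shape constraint.**

**Corollary 2.** *Let $1\le s<\alpha<\tau$, $a<b$, $p>(\alpha+1)/(2\alpha+1)$, $p\ne1$, $R\ge R_0$ and $M\ge M_0$. With $\rho$ given by (1),*
$$\frac{\mathcal R_n(\mathscr F^s_{\theta_0})}{\mathcal R_n(\mathscr F^0_{\theta_0})}\longrightarrow\rho .$$
*More generally, suppose that $\theta_n\to\theta_0$ and*
$$\frac{\gamma^2}{\theta_0(1-\theta_0)}(\theta_n-\theta_0)\log n\longrightarrow t\in[-\infty,+\infty].$$
*Then*
$$\frac{\mathcal R_n(\mathscr F^s_{\theta_n})}{\mathcal R_n(\mathscr F^0_{\theta_n})}\longrightarrow\frac{e^{\rho t}-1}{e^t-1},$$
*where the right-hand side means $1$, $\rho$ and $0$ for $t=-\infty$, $0$ and $+\infty$.*

*Proof.* Apply Theorem 1 to both classes. As $\theta\to\theta_0$, we have $\xi_s/\xi_0\to\rho$, $\xi_0\to\gamma\theta_0/(1-\theta_0)$ and $\eta=(1+o(1))\gamma(\theta-\theta_0)/\theta_0^2$. ∎

At $\theta_0$, the constraint is thus equivalent to multiplying the sample size by $\rho^{-(2+1/\alpha)}$.

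The gain does not come from knowing where the mass lies. Our lower bound for $s=0$ only uses densities $f=(1+o(1))f_0$, where $f_0$ is known and has completely monotone tails.

**3.3. The constant.** Let $\omega=2^{\alpha/(1-1/p)}$, and let $\Lambda$ be the set of $(i,k)$ with $i\ge0$ and $S_{i,k}\subset(0,1)$. A *pattern* is a finitely supported non-negative measure $\nu$ on pairs $(y,z)$, where $y>0$ and $z=\sum_{\lambda\in\Lambda}z_\lambda\bar\psi_\lambda$ is a finite sum. Its *value* is
$$V(\nu)=\inf_\varphi\int\mathbb E\big\|\varphi(y,z+\sqrt y\,G)-z\big\|_1\,\mathrm d\nu(y,z).$$
Here $\varphi$ takes values in $\mathbb L^1[0,1]$, and $G$ is a standard Gaussian vector in a finite-dimensional subspace of $\mathbb L^2[0,1]$ containing all the $z$. By sufficiency, the choice of this subspace does not matter.

We call $\nu$ *$\sigma$-admissible* if, for all $u>0$,
$$\sum_{(i,k)\in\Lambda}(2\omega)^{-i}\,\nu\big(|z_{i,k}|\ge u(2\omega)^{-i}\big)\le(\sigma/u)^p,\tag{5}$$
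$$\sum_{i\in\mathbb Z}\omega^i\,\nu\big(y\ge u\,\omega^{i/\theta_0}\big)\le\sigma u^{-\theta_0}.\tag{6}$$
By convention, $x^\infty$ is $0$ for $x<1$ and $+\infty$ otherwise. These are the two conditions (2) for a function built from rescaled copies of $\nu$ at every resolution. The constant of Theorem 1 is
$$K=\frac{V^*}{|\log\omega|},\qquad V^*=\sup\{V(\nu):\nu\text{ is $1$-admissible}\}.$$

Let $\nu$ be $\sigma$-admissible with $\sigma\ge1$. The image of $\nu/\sigma$ under $(y,z)\mapsto(y/\sigma^2,z/\sigma)$ is $1$-admissible and has value $V(\nu)/\sigma^2$. Hence
$$V(\nu)\le\sigma^2V^*.\tag{7}$$

## 4. Proof of Theorem 1: the upper bound

We work along a sequence $(n,\theta)\to(\infty,\theta_0)$, and statements hold far enough along it. Constants and $o(1)$ terms are uniform in $f\in\mathscr F^s_\theta$ and in the levels under consideration. Note that $\theta_0<1/2$ when $p>1$, and $1/2<\theta_0<1$ when $p<1$.

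### 4.1. Poissonization and critical scales

For real $n>0$, let $\mathcal R'_n$ be the minimax risk over $\mathscr F^s_\theta$ when one observes a Poisson process $\Xi$ of intensity $nf$. Randomized estimators may be allowed, since the loss is convex. An estimate of norm larger than $2$ is improved by replacing it by $0$, so losses may be assumed to be at most $3$.

By discarding observations we get, for fixed $\varepsilon\in(0,1)$,
$$\mathcal R'_{(1+\varepsilon)n}-Ce^{-cn}\le\mathcal R_n(\mathscr F^s_\theta)\le\mathcal R'_{(1-\varepsilon)n}+Ce^{-cn}.$$
Moreover, $\Psi_s(un,\theta)/\Psi_s(n,\theta)\to u^{-\gamma}$ for each $u>0$. It is therefore enough to prove the theorem for $\mathcal R'_n$.

To each level $j$ we attach a height $v_j$, a length $w_j$ and a risk $r_j$ through
$$w_j=Mv_j^{-\theta},\qquad r_j=R2^{-j\alpha}w_j^{1-1/p}=w_j(2^jv_j/n)^{1/2}.$$
These equations have a unique solution, because $p\ne1$ implies $p\ne2\theta_0$. Put
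$$N_j=2^jw_j,\qquad\mu_j=n2^{-j}v_j,\qquad B_j=nR2^{-j(\alpha+1-1/p)}.$$
Direct computation gives $B_j=N_j^{1/p}\sqrt{\mu_j}$ and
$$r_j=\frac{N_j\sqrt{\mu_j}}n=\frac{w_jv_j}{\sqrt{\mu_j}}=R^{1/(2\alpha+1)}M^{\gamma/\theta}n^{-\gamma}w_j^\eta,\tag{8}$$
$$q_j:=\sqrt{\mu_j}\,N_j^{-s}=(w_jv_j)^{s+1}r_j^{-2s-1}n^{-s}\asymp(n^{\xi_s}/w_j)^{(s+1)\kappa+(2s+1)\eta}.\tag{9}$$
All these sequences are geometric in $j$. With $\zeta=\omega^{-1/\theta_0}$, their ratios satisfy
$$\frac{r_{j+1}}{r_j}\to1,\quad\frac{w_{j+1}}{w_j}\to\omega,\quad\frac{v_{j+1}}{v_j}\to\zeta,\quad\frac{N_{j+1}}{N_j}\to2\omega,\quad\sqrt{\frac{\mu_{j+1}}{\mu_j}}\to\frac1{2\omega}.\tag{10}$$

The *active* levels are $\mathcal A=\{j:1\le w_j\le n^{\xi_s}\}$. By (8) and (10),
$$\Sigma_n:=\sum_{j\in\mathcal A}r_j\sim\frac{R^{1/(2\alpha+1)}M^{\gamma/\theta_0}}{|\log\omega|}\,\Psi_s(n,\theta),\qquad\max_{j\in\mathcal A}r_j=o(\Sigma_n).$$
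We have to show that $\mathcal R'_n/\Sigma_n\to V^*$ and that $0<V^*<\infty$.

On $\mathcal A$, we have $2^{j\alpha}=n^{\gamma+o(1)}w_j^{1-1/p}$. The first condition in (4) says that $\gamma>\xi_s(1/p-1)$ at $\theta_0$. Hence
$$N_j\ge2^j\ge n^c\quad\text{and}\quad\mu_j\ge q_j^2\ge c\qquad(j\in\mathcal A).\tag{11}$$

Let $\mathcal J$ be obtained by deleting $k_n$ levels at each end of $\mathcal A$, where $k_n\to\infty$ and $k_n\max_{\mathcal A}r_j=o(\Sigma_n)$. Then $\sum_{\mathcal J}r_j\sim\Sigma_n$, and $w_j,q_j,\mu_j\to\infty$ uniformly on $\mathcal J$.

### 4.2. Preliminary results

For $\lambda=(j,k)$, let
$$d_\lambda=n\int f\psi_\lambda,\qquad Y_\lambda=\int\psi_\lambda\,\mathrm d\Xi,\qquad m_\lambda=n\int_{S_\lambda}f .$$
We have $|d_\lambda|+\operatorname{Var}Y_\lambda\le Cm_\lambda$ and $\mathbb E|Y_\lambda-d_\lambda|\le C\min\{m_\lambda,\sqrt{m_\lambda}\}$. The same bounds hold with $\phi$ in place of $\psi$.

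Write $\tilde d_\lambda=|d_\lambda|/\sqrt{\mu_j}$ and $\tilde m_\lambda=m_\lambda/\mu_j$. By (2), for $j\ge0$ and $u>0$,
$$\#\{k:\tilde d_{j,k}\ge u\}\le N_j(1/u)^p,\qquad\#\{k:\tilde m_{j,k}\ge u\}\le CN_ju^{-\theta}.\tag{12}$$
The second inequality can also be written as $\#\{k:m_{j,k}\ge n2^{-j}v\}\le C2^jv^{-\theta}$ for all $v>0$.

The next five lemmas are proved in Section 4.4.

**Lemma 1.** *$\mathcal R'_n$ is the supremum of the Bayes risks of the finitely supported priors on $\mathscr F^s_\theta$.*

The shape constraint enters the upper bound only through the following lemma.

**Lemma 2.** *The function $f-n^{-1}\sum_{j\in\mathcal A}\sum_kd_{j,k}\bar\psi_{j,k}$ can be estimated with risk at most $C\max_{\mathcal A}r_j$.*

At an active level $j$, only the places where $f$ is comparable to $v_j$ matter.

**Lemma 3.** *For each $\varepsilon>0$, there exist $H>1$, $C_\varepsilon$ and estimators $\check d_\lambda$ based on $\Xi$ with the following property. Call $\lambda$ critical if $1/H\le\tilde m_\lambda\le H$, and put $e_\lambda=\mathbb E|\check d_\lambda-d_\lambda|/\sqrt{\mu_j}$. For all $j\in\mathcal A$,*
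$$\sum_k\big(e_{j,k}-C_\varepsilon\mathbf 1_{(j,k)\text{ critical}}\big)_+\le\varepsilon N_j .$$
*In particular, $\sum_ke_{j,k}=O(N_j)$.*

An interval of level $l$ is a set $Q=2^{-l}[k,k+1)$. We write $f_Q$ for the mean of $f$ on $Q$.

**Lemma 4.** *There exists $\varepsilon_n\to0$, with $\varepsilon_n^2\min_{\mathcal J}\mu_l\to\infty$, such that for $l\in\mathcal J$ all but $o(N_l)$ intervals of level $l$ satisfy*
$$\int_Q|f-f_Q|\le\varepsilon_nv_l|Q|.$$

Such intervals are called *flat*. The last lemma makes up for the lack of orthogonality. Let $\Lambda_\Delta=\{(i,k)\in\Lambda:i\le2\Delta\}$.

**Lemma 5.** *For each $\varepsilon>0$, there exist an integer $D$ and a constant $C_D$ such that, for every integer $\Delta\geq D$, one can find weights $t_\lambda\in[0,1]$, vanishing outside $\Lambda_\Delta$, with two properties.*

1. *The operator $Tg=\sum_\lambda t_\lambda(\int g\psi_\lambda)\bar\psi_\lambda$ on $\mathbb L^2$ satisfies $\|T\|^2\le1+\varepsilon$.*
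2. *We have $t_{i,k}=1$ if $D\le i\le2\Delta-D$ and $S_{i,k}\subset(C_D2^{-i},1-C_D2^{-i})$.*

### 4.3. Proof of the upper bound

Fix $\varepsilon\in(0,1)$. We shall prove that
$$\mathcal R'_{(1+\varepsilon)n}\le\big[(1+3\varepsilon)^2V^*+C\varepsilon+o(1)\big]\Sigma_n,\tag{13}$$
where $C$ does not depend on $\varepsilon$. This gives $\limsup\mathcal R'_n/\Sigma_n\le V^*$.

Split the observations into independent processes $\Xi$ and $\Xi'$ of intensities $nf$ and $\varepsilon nf$. Take $H,C_\varepsilon,D$ from Lemmas 3 and 5. Two integers $h$ and $\Delta\ge h+D$, independent of $n$, will be chosen in Step 2.

**Step 1: selecting intervals.** For $Q$ of level $l\in\mathcal J$, let $y_Q=\Xi'(Q)/(\varepsilon\mu_l)$. It has mean $\bar y_Q=f_Q/v_l$ and variance $\bar y_Q/(\varepsilon\mu_l)$. Put $A=4\max\{\zeta,1/\zeta\}$ and $y_\pm=A^{\pm1}\zeta^\Delta$.

We call $Q$ a *candidate* if $y_-\le y_Q\le y_+$. A candidate is *good* if it is flat and $|y_Q-\bar y_Q|\le\varepsilon_n$, and *bad* otherwise. We claim that
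$$\mathbb E\sum_{Q\text{ bad, of level }l}(1+\bar y_Q)=o(N_l).\tag{14}$$
This follows from Chebyshev's inequality and (12), in three cases.

- If $\bar y_Q<y_-/2$, then $Q$ is a candidate with probability $O(\bar y_Q/\mu_l)$. The sum of these $\bar y_Q$ is $O(N_l)$, since $\theta_0<1$.
- If $\bar y_Q>2y_+$, that probability is $O(1/(\bar y_Q\mu_l))$. There are $O(N_l)$ such intervals.
- There are $O(N_l)$ other intervals. All but $o(N_l)$ of them are flat, and each satisfies $|y_Q-\bar y_Q|\le\varepsilon_n$ with probability $1-o(1)$.

A good candidate of level $l$ satisfies $v_{l+\Delta}/(2A)\le f_Q\le2Av_{l+\Delta}$. By (12) and (14), the union $\Omega_l$ of the candidates of level $l$ therefore satisfies
$$\mathbb E|\Omega_l|\le Cw_{l+\Delta},\qquad\mathbb E\int_{\Omega_l}f\le Cw_{l+\Delta}v_{l+\Delta},\tag{15}$$
where $C$ does not depend on $\Delta$.

We *select* the candidates that are maximal for inclusion. They are disjoint. For a selected $Q=2^{-l}[k_Q,k_Q+1)$ and $\lambda=(i,k)\in\Lambda_\Delta$, write $Q\lambda=(l+i,2^ik_Q+k)$ and set $\hat t_{Q\lambda}=t_\lambda$. All other indices get the weight $\hat t=0$. The levels of the indices $Q\lambda$ lie in $\mathcal A$.

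**Step 2: most critical indices have weight one.** Suppose that $j-2\Delta$ and $j$ belong to $\mathcal J$. We show that, for suitable $h$ and $\Delta$,
$$\mathbb E\,\#\{k:(j,k)\text{ critical},\ \hat t_{j,k}<1\}\le\varepsilon N_j/C_\varepsilon.\tag{16}$$
Take $h$ so large that each number in $[1/(2LH),H]$ is within a factor $A/4$ of some $\zeta^i$ with $|i|\le h$. We set aside three groups of critical indices $\lambda=(j,k)$.

(a) Those for which $S_\lambda$ meets a non-flat interval of level $j-\Delta-h$. There are $o(N_j)$ of them.

(b) Among the others, those for which $S_\lambda$ is within $C_D2^{-j}$ of the grid $2^{-(j-\Delta+h)}\mathbb Z$. By flatness and criticality, $S_\lambda$ meets an interval of level $j-\Delta-h$ on which the mean of $f$ is at least $v_j/(4LH)$. By (12), there are at most $C_H2^{-\Delta}N_j$ such intervals. Each accounts for a number of indices bounded in terms of $h$ and $D$. This group thus has at most $C_{H,h,D}2^{-\Delta}N_j$ elements.

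(c) Those for which $S_\lambda\subset\Omega_l$ for some $l<j-\Delta-h$. For a given $l$, their number is at most $C2^j|\Omega_l|$, and also at most $CH(n/\mu_j)\int_{\Omega_l}f$. By (15), its expectation is at most
$$C_HN_j\min\big\{w_{l+\Delta}/w_j,\ (w_{l+\Delta}/w_j)^{-\kappa}\big\}\le C_HN_j2^{-c(j-l-\Delta)},$$
because $\omega\ne1$. Summing over $l$ gives $C_H2^{-ch}N_j$.

Let $\lambda$ be critical and outside groups (a) and (b). Choose $|i|\le h$ such that $\tilde m_\lambda/(2L)$ is within a factor $A/4$ of $\zeta^i$. The set $S_\lambda$ lies in an interval $Q$ of level $j-\Delta+i$, whose ancestor of level $j-\Delta-h$ is flat. Hence $f_Q=(\tilde m_\lambda/(2L)+o(1))v_j$, and $\bar y_Q$ is within a factor $A/2$ of $\zeta^\Delta$. So $Q$ is a candidate with probability $1-o(1)$.

If $Q$ is a candidate and $\lambda$ is not in group (c), the selected interval containing $Q$ has its level within $h$ of $j-\Delta$. Lemma 5 then gives $\hat t_\lambda=1$. The left-hand side of (16) is therefore at most
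$$\big(C_H2^{-ch}+C_{H,h,D}2^{-\Delta}+o(1)\big)N_j .$$
We obtain (16) by choosing $h$ large and then $\Delta$ large. Both are now fixed.

The weights $\hat t_\lambda$ are independent of $\Xi$. The active levels not covered by (16) contribute $o(\Sigma_n)$ to $\Sigma_n$. Lemma 3 and (8) thus give
$$\mathbb E\Big\|n^{-1}\sum_{j\in\mathcal A}\sum_k(1-\hat t_{j,k})(\check d_{j,k}-d_{j,k})\bar\psi_{j,k}\Big\|_1\le\big(2\|\bar\psi\|_1\varepsilon+o(1)\big)\Sigma_n.\tag{17}$$

**Step 3: the local Gaussian problems.** It remains to estimate $n^{-1}\sum_\lambda\hat t_\lambda d_\lambda\bar\psi_\lambda$. This function is the sum, over the selected intervals $Q$, of
$$n^{-1}\sqrt{\mu_l}\;2^lz_Q(2^l\cdot-k_Q),\qquad\text{where}\quad z_Q=\mu_l^{-1/2}\sum_{\lambda\in\Lambda_\Delta}t_\lambda d_{Q\lambda}\bar\psi_\lambda$$
and $l$ is the level of $Q$. An $\mathbb L^1$ error on $z_Q$ is thus weighted by $\sqrt{\mu_l}/n=r_l/N_l$.

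Define $Z_Q$ like $z_Q$, with $Y$ in place of $d$. Both lie in the finite-dimensional space $E\subset\mathbb L^2[0,1]$ spanned by the $\bar\psi_\lambda$, $\lambda\in\Lambda_\Delta$. We condition on $\Xi'$ and add to $Z_Q$ an independent centred Gaussian vector of $E$ with covariance
$$y_Q\big[(1+2\varepsilon)I-TT^*\big]\ge\varepsilon y_QI.$$
Call the result $Z'_Q$, and put $y'_Q=(1+2\varepsilon)y_Q$.

For $g\in E$, the variable $\langle Z_Q-z_Q,g\rangle$ is $\mu_l^{-1/2}$ times the compensated Poisson integral of the bounded function $T^*g$, rescaled to $Q$. If $Q$ is good, its variance is $y_Q\|T^*g\|_2^2+o(1)$. As $\mu_l\to\infty$, the law of $Z_Q-z_Q$ converges to $\mathcal N(0,yTT^*)$ along any sequence of good intervals with $y_Q\to y$.

Convolution with a non-degenerate Gaussian turns weak convergence into convergence in total variation. Since $y_Q$ stays in a compact set, we get, uniformly over good $Q$,
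$$\big\|\mathcal L(Z'_Q-z_Q\mid\Xi')-\mathcal N(0,y'_QI)\big\|_{TV}\to0.\tag{18}$$

Now fix a finitely supported prior on $\mathscr F^s_\theta$. Consider the random measure that puts mass $r_l/(N_l\Sigma_n)$ at $(y'_Q,z_Q)$ for each good selected $Q$ of level $l$. Let $\nu_n$ be its expectation over the prior and $\Xi'$.

For each $f$, only finitely many intervals can be good, and $y_Q$ takes finitely many values on candidates. So $\nu_n$ is a pattern. Its total mass is bounded by (12), and $y$ stays in a fixed compact subset of $(0,\infty)$ on its support.

Take a rule $\varphi$ achieving $V(\nu_n)$ up to $\varepsilon$. Replace $\varphi(y,Z)$ by $Z$ whenever $\|\varphi(y,Z)-Z\|_1>A'$. This can increase the loss only if $\|Z-z\|_1>A'/2$, and then by at most $\|Z-z\|_1$. The total cost is at most $\varepsilon$ for a large $A'$ that depends neither on $n$ nor on the prior. The loss of the modified rule is at most $A'+\|Z-z\|_1$.

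We estimate $z_Q$ by $\varphi(y'_Q,Z'_Q)$ on every selected $Q$. The conditional second moment of the loss is $O(1+\bar y_Q)$. We use (14) for the bad intervals and (18) for the good ones. The Bayes risk of this part of the estimator is then at most
$$\big(V(\nu_n)+2\varepsilon+o(1)\big)\Sigma_n,\tag{19}$$
uniformly over the prior.

**Step 4: the pattern $\nu_n$ is $(1+3\varepsilon)$-admissible.** The left-hand sides of (5) and (6) are linear in the measure, so we may fix $f$ and $\Xi'$.

In (5), group the terms according to $j=l+i\in\mathcal A$. By (10), each term has weight $(1+o(1))r_j/(N_j\Sigma_n)$, and it is counted only if $\tilde d_{Q\lambda}\ge(1-o(1))u$. The indices $Q\lambda$ are distinct. By (12), the sum is at most
$$(1+o(1))\sum_{j\in\mathcal A}\frac{r_j}{\Sigma_n}\Big(\frac{1+o(1)}u\Big)^p,$$
uniformly in $u$. This proves (5).

Both sides of (6) are divided by $\omega$ when $u$ is multiplied by $\omega^{1/\theta_0}$. We may therefore restrict $u$ to a compact subset of $(0,\infty)$. Since the total mass and $y$ are bounded, the sum over $|i|>i_0$ is uniformly small for large $i_0$.

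Group the other terms according to $j=l-i\in\mathcal A$. An interval $Q$ has weight $(1+o(1))|Q|r_j/(w_j\Sigma_n)$. It is counted only if
$$y_Qv_l\ge(1-o(1))\,uv_j/(1+2\varepsilon).$$
As $Q$ is good, we have $f>(1-o(1))y_Qv_l$ on a proportion $1-o(1)$ of $Q$. The selected intervals are disjoint, so (3) shows that those counted for a given $j$ have total length at most $(1+o(1))(1+2\varepsilon)w_ju^{-\theta_0}$. Summing over $j$ proves (6).

We now get (13) from (7), (17), (19) and Lemmas 1 and 2. ∎

### 4.4. Proofs of Section 4.2

We repeatedly use the following facts, obtained by dyadic summation. Suppose that non-negative numbers satisfy $\#\{k:x_k\ge u\}\le Nu^{-\beta}$ for all $u>0$. Then
$$\sum_{x_k\le u}x_k^\chi\le CNu^{\chi-\beta}\quad(\chi>\beta),\qquad\sum_{x_k\ge u}x_k^\chi\le CNu^{\chi-\beta}\quad(0\le\chi<\beta).\tag{20}$$
Moreover, for $p>1$ and any finite set $F$,
$$\sum_{k\in F}|x_k|\le C\|x\|_{p,\infty}(\#F)^{1-1/p}.\tag{21}$$

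**Proof of Lemma 1.** Let $\mathcal B$ be the supremum in the statement, and let $(g_i)$ be dense in $\mathscr F^s_\theta$ for the $\mathbb L^1$ norm. The minimax theorem for finite parameter sets gives estimators $\tilde f_k$, of norm at most $2$, with risk at most $\mathcal B+1/k$ at $g_1,\dots,g_k$.

Let $\mathbb P=\sum_i2^{-i}\mathbb P_{g_i}$. By Komlós' theorem [Kom67], a bounded sequence in $\mathbb L^1(\mathbb P\otimes\mathrm dx)$ has a subsequence whose Cesàro means converge almost everywhere. Apply this to $(\tilde f_k)$. By convexity and Fatou's lemma, the limit is an estimator of norm at most $2$ with risk at most $\mathcal B$ at every $g_i$. Its risk is continuous in $f$, so $\mathcal R'_n\le\mathcal B$. The reverse inequality is immediate. ∎

**Proof of Lemma 2.** We need two auxiliary bounds.

First, let $U>0$ and distinguish whether or not $|Y_\lambda-d_\lambda|$ exceeds $U/2$. This gives
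$$\mathbb E\big|Y_\lambda\mathbf 1_{|Y_\lambda|>U}-d_\lambda\big|\le C\min\{|d_\lambda|,U\}+C\min\{\sqrt{m_\lambda},m_\lambda/U\}.\tag{22}$$

Second, let $w\ge C(1+2^{-j})$, with $j\ge0$ if $s=0$. There is a set $F$ of at most $C2^jw$ integers such that
$$n^{-1}\sum_{k\notin F}|d_{j,k}|\le Cw^{-\kappa}(2^jw)^{-s}.\tag{23}$$
For $s=0$, take $F=\{k:m_{j,k}\ge n2^{-j}w^{-1/\theta}\}$ and use (12) and (20).

For $s\ge1$, take $F=\{k:|k|\le2^jw\}$. The argument is that of Lemma 2 in [Sar24c]. Monotonicity and (3) give $f(x)\le C|x|^{-1/\theta}$ for large $|x|$. On the right tail, $|f^{(i+1)}(x)|\le|f^{(i)}(x-u)|/u$ for $i\le s-2$ and $0<u<x-b$, with one-sided derivatives where needed. Iterating gives $|f^{(s-1)}(x)|\le Cx^{1-s-1/\theta}$ for large $x$. This also bounds the mass of the non-negative measure $(-1)^sf^{(s)}$ on $(x,\infty)$.

Now $\psi$ is the $s$th derivative of a continuous function supported in $[-L,L]$. So $|d_\lambda|/n$ is at most $C2^{-js}$ times the mass of this measure on $S_\lambda$. Summing over $k>2^jw$, and treating the left tail in the same way, gives (23).

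Let $j_0$ and $j_1$ be the ends of $\mathcal A$ at which $w_{j_0}\asymp1$ and $w_{j_1}\asymp n^{\xi_s}$. By (8) and (9),
$$r_{j_0}\asymp\mu_{j_0}^{-1/2}\asymp(2^{j_0}/n)^{1/2},\qquad r_{j_1}\asymp w_{j_1}^{-\kappa}N_{j_1}^{-s}.$$

*Case $p>1$.* Here $j_0<j_1$. Estimate $P_{j_0}f$ by its empirical version. By (20) and $\sum_km_{j,k}\le Cn$, the risk is at most
$$Cn^{-1}\sum_k\sqrt{m_{j_0,k}}\le C\big(r_{j_0}+\mu_{j_0}^{-1/2}\big)\le Cr_{j_0}.$$
Estimate the coefficients of levels $j>j_1$ by zero. By (21) and (23), level $j$ costs at most
$$C2^{-j\alpha}w^{1-1/p}+Cw^{-\kappa}(2^jw)^{-s}.$$
With $w=w_{j_1}2^{\alpha(j-j_1)/2}$, this is at most $Cr_{j_1}2^{-c(j-j_1)}$, which we sum over $j$.

*Case $p<1$.* Here $j_1<j_0$. At levels $j>j_0$, use the threshold $U=\sqrt{\mu_{j_0}}\,2^{\delta(j-j_0)}$. By (20) and (22), level $j$ costs at most $CB_j^pU^{1-p}/n+C/U$. As $B_j$ decreases geometrically, this is at most $Cr_{j_0}2^{-c(j-j_0)}$ for a small $\delta>0$.

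It remains to estimate $P_{j_1}f$. If $s=0$, then $\mu_{j_1}\asymp1$. The empirical version has risk at most $Cn^{-1}\sum_k\min\{m_{j_1,k},\sqrt{m_{j_1,k}}\}\le Cr_{j_1}$.

If $s\ge1$, we use negative resolutions, as in [Sar24c]. Expand $P_{j_1}f$ starting from level $J=-\lceil\kappa^{-1}\log_2n\rceil$. At every level, keep the empirical coefficients with $|k|\le N_{j_1}$ and discard the others.

By (23), the discarded wavelet coefficients of level $j$ cost at most $Cr_{j_1}2^{-\kappa(j_1-j)}$. The discarded scaling coefficients of level $J$ cost at most $C2^{J\kappa}\le C/n$.

For $|k|\ge C(1+2^j)$, we have $m_{j,k}\le Cn2^{j\kappa}|k|^{-1/\theta}$. We use the Cauchy–Schwarz inequality for the other $k$. The kept coefficients of level $j$ then cost at most
$$C\sqrt{\frac{1+2^j}n}+Cn^{-1/2}2^{j\kappa/2}N_{j_1}^{1-1/(2\theta)}\le C\sqrt{\frac{1+2^j}n}+Cr_{j_1}2^{-\kappa(j_1-j)/2}.$$
The sum over $J\le j<j_1$ is at most $C(r_{j_0}+r_{j_1})$. ∎

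**Proof of Lemma 3.** For $p>1$, take $\check d_\lambda=Y_\lambda\mathbf 1_{\Xi(S_\lambda)\le\mu_j}$. Chebyshev's inequality gives $\mathbb P(\Xi(S_\lambda)\le\mu_j)\le4/m_\lambda$ if $m_\lambda\ge2\mu_j$. It gives $\mathbb P(\Xi(S_\lambda)>\mu_j)\le4m_\lambda/\mu_j^2$ if $m_\lambda\le\mu_j/2$. With the Cauchy–Schwarz inequality, $|d_\lambda|\le Cm_\lambda$ and $\mu_j\ge c$, we obtain
$$e_\lambda\le C\min\{1,\tilde m_\lambda^{1/2}\}+\tilde d_\lambda\mathbf 1_{\tilde m_\lambda>1/2}.$$
Take $H',H>2$ and $C_\varepsilon=C+H'$. By (12) and (20), the sum in the lemma is at most
$$CN_j\big(H'^{\,1-p}+H'H^{-\theta}+H^{\theta-1/2}\big).$$
Choose $H'$ large, and then $H$ large.

For $p<1$, use (22) with $U=\delta\sqrt{\mu_j}$. With $C_\varepsilon=C\sqrt H$, the sum is at most
$$CN_j\big(\delta^{1-p}+H^{1/2-\theta}+\delta^{-1}H^{\theta-1}\big).$$
Choose $\delta$ small, and then $H$ large.

The last assertion holds because there are $O(N_j)$ critical indices. ∎

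**Proof of Lemma 4.** By a diagonal argument, it suffices to treat a fixed tolerance $\delta>0$ in place of $\varepsilon_n$. Call $Q$ *rough* if $\int_Q|f-f_Q|>\delta v_l|Q|$. This forces $f_Q>\delta v_l/2$, so there are $O(N_l)$ rough intervals of level $l$.

Fix a large integer $i$ and put $l'=l-i$. Set aside the intervals that meet some $S_{l',k}$ with $m_{l',k}\ge n2^{-l'}2^{i/2}v_l$. By (12), there are at most $C2^{-i\theta/2}N_l$ of them.

On any other interval, $P_{l'}f$ oscillates by at most $C2^{-i/2}v_l\le\delta v_l/4$, since $\bar\phi$ is Lipschitz. If such an interval is rough, then
$$n\int_Q|f-P_{l'}f|\ge\delta\mu_l/4.\tag{24}$$

Suppose $p>1$. At level $j\ge l'$, only $O(2^{j-l'}N_l)$ supports meet a rough interval. By (21), the sum of the left-hand sides of (24) is
$$O\Big(\sum_{j\ge l'}B_j(2^{j-l'}N_l)^{1-1/p}\Big)=O(N_l\sqrt{\mu_l}).$$
So (24) holds for $O(N_l\mu_l^{-1/2})$ rough intervals.

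Suppose $p<1$. Then $\sum_{j\ge l'}B_j^p=O(N_l\mu_l^{p/2})$. The supports of the coefficients with $j\ge l'$ and $|d_\lambda|>\mu_l$ thus meet $O(N_l\mu_l^{-p/2})$ intervals. By (20), the other $|d_\lambda|$ with $j\geq l'$ sum to $O(N_l\mu_l^{1-p/2})$. So (24) holds for $O(N_l\mu_l^{-p/2})$ intervals.

In both cases there are at most $(C2^{-i\theta/2}+o(1))N_l$ rough intervals, and $i$ is arbitrarily large. ∎

**Proof of Lemma 5.** Join two indices of $\mathbb Z^2$ when their levels differ by at most one and their sets $S_\lambda$ meet. Using the graph distance, put
$$t_\lambda=\min\{1,\operatorname{dist}(\lambda,\mathbb Z^2\setminus\Lambda_\Delta)/D\}.$$
The second property holds with $C_D=2LD2^D$.

Let $\Gamma$ be the Gram matrix of the functions $2^{j/2}\bar\psi(2^j\cdot-k)$. It is bounded, positive and invertible on $\ell^2$. Let $\mathbf t$ be the diagonal matrix of the weights. Then
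$$\|T\|=\|\Gamma^{1/2}\mathbf t\,\Gamma^{-1/2}\|\le1+\|\Gamma^{-1/2}\|\,\|\Gamma^{1/2}\mathbf t-\mathbf t\,\Gamma^{1/2}\|.$$

Consider two indices whose levels differ by $i\ge0$. The entry $\Gamma_{\lambda\lambda'}$ vanishes unless $S_\lambda$ and $S_{\lambda'}$ meet. If they do, then $|t_\lambda-t_{\lambda'}|\le(1+i)/D$. Also $|\Gamma_{\lambda\lambda'}|\le C2^{-3i/2}$, because $\bar\psi$ is Lipschitz and has mean zero.

A given support meets at most $C2^i$ supports that are $i$ levels finer, and at most $C$ that are $i$ levels coarser. Schur's test, applied to each signed level difference, gives
$$\|\Gamma\mathbf t-\mathbf t\Gamma\|\le CD^{-1}\sum_{i\ge0}(1+i)2^{-i}\le C/D .$$
Now approximate the square root uniformly by polynomials on the spectrum of $\Gamma$, a standard device for commutators (see [Arv77]). This shows that $\|\Gamma^{1/2}\mathbf t-\mathbf t\,\Gamma^{1/2}\|\to0$ as $D\to\infty$, uniformly in $\Delta$. ∎

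## 5. Proof of Theorem 1: the lower bound

We keep the notation of Section 4.1. Fix a $1$-admissible pattern $\nu_0$ and $\varepsilon\in(0,1)$. Let $\nu$ be the image of $\nu_0$ under $(y,z)\mapsto((1-\varepsilon)^2y,(1-\varepsilon)z)$. It satisfies (5) with $\sigma=1-\varepsilon$ and (6) with $\sigma=1$, and $V(\nu)=(1-\varepsilon)V(\nu_0)$.

For each of the finitely many values of $y$, let $c_y>0$ be its mass under $\nu$, and let $\pi_y$ be the conditional law of $z$.

### 5.1. Placing the pattern

Order the pairs $(i,y)$, $i\in\mathbb Z$, by increasing $\omega^iy^{-\theta_0}$, breaking ties according to $y$. In this order, lay intervals of lengths $\omega^ic_y$ end to end on $(0,\infty)$. The lengths preceding any pair have a finite sum. Since the order is invariant under shifts of $i$, the interval of $(i,y)$ has the form $\omega^iI_y$. By (6) with $u=y$, we have $\sup I_y\le y^{-\theta_0}$.

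Choose a compact interval $I'_y$ of length $(1-\varepsilon)c_y$ in the interior of $I_y$. Then choose $M'<M$ such that
$$\sup I'_y<(M'/M)\,y^{-\theta_0}\quad\text{for all }y.\tag{25}$$
By (10), the intervals $w_lI'_y$, $l\in\mathcal J$, are eventually pairwise disjoint. They lie in $(b,\infty)$, since $w_l\to\infty$.

### 5.2. The prior

Let $g$ be a $C^\infty$ density supported in $[a,b]$. Put $h=0$ on $(-\infty,a)$ and
$$h(x)=\Big(\int_a^xg\Big)\Big(\frac{M'}{x-a+x_0}\Big)^{1/\theta}\quad(x\ge a),\qquad f_0=h+\Big(1-\int h\Big)g .$$
Here $x_0\ge2$ is fixed and so large that, for $\theta$ near $\theta_0$, we have $\int h\le1$ and $(M/x)^{1/\theta}\le1/x$ for $x\ge x_0$.

Then $f_0$ is a density, and $|f_0^{(\tau)}(x)|\le C(1+|x|)^{-\tau-1}$ with $C$ independent of $M$, $M'$ and $x_0$. Since $p(\tau+1)>1$, Taylor's formula gives, for $j\ge0$,
$$\Big\|\Big(\int f_0\psi_{j,k}\Big)_k\Big\|_p\le R_02^{-j(\tau+1-1/p)}.\tag{26}$$
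This defines $R_0$. We set $M_0=(b-a+2)(1+\|g\|_\infty)$.

For each $l\in\mathcal J$, each $y$ and each interval $Q\subset w_lI'_y$ of level $l$, draw $z_Q$ from $\pi_y$, independently. For given $(l,y)$, the number of these intervals lies between $(1-\varepsilon)c_yN_l-2$ and $(1-\varepsilon)c_yN_l$. The prior is the law of
$$f=f_0+\sum_Qv_l\,\mu_l^{-1/2}\,z_Q(2^l\cdot-k_Q).$$

*Shape.* On $Q$ and for $0\le i\le s$, we have
$$(-1)^if_0^{(i)}\ge cv_lw_l^{-i},\qquad|(f-f_0)^{(i)}|\le Cv_l\mu_l^{-1/2}2^{li}.$$
The ratio of the second bound to the first is at most $CN_l^i\mu_l^{-1/2}\le C/q_l$, which tends to $0$. Hence $(-1)^if^{(i)}\ge0$ on $(b,\infty)$, and $f=(1+o(1))f_0$ uniformly. As $\int z_Q=0$ and $f$ vanishes on $(-\infty,a)$, the function $f$ is a density with the required shape.

*Tails.* We have $f\le1+\|g\|_\infty$ everywhere, and $f(x)\le(M/(x-a+x_0))^{1/\theta}$ for $x\ge b$. For $j\ge0$, the set $\{f_j\ge v\}$ is therefore empty if $v>1+\|g\|_\infty$. Otherwise it is contained in
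$$\big[a-1,\ \max\{b,\ a-x_0+Mv^{-\theta}\}+1\big].$$
This interval has length at most $Mv^{-\theta}$, because $x_0\ge2$ and $M\ge M_0$.

*Smoothness.* Consider the event that, for every $l\in\mathcal J$, each atom $(y,z)$ is used at most $\nu(\{(y,z)\})N_l$ times at level $l$. By Hoeffding's inequality and (11), its complement has probability $O(e^{-n^c})=o(\Sigma_n)$.

On this event, the number of coefficients $n\int(f-f_0)\psi_{j,k}$ of absolute value at least $u\sqrt{\mu_j}$ is at most
$$\sum_{(i,k)\in\Lambda}N_{j-i}\,\nu\Big(|z_{i,k}|\ge u\sqrt{\mu_j/\mu_{j-i}}\Big)\le N_j\Big(\frac{1-\varepsilon+o(1)}u\Big)^p,$$
by (5) and (10). Their weak $\ell^p$ quasi-norm is thus at most $(1-\varepsilon+o(1))B_j$.

These coefficients vanish unless $j\in\mathcal A$. For $j\in\mathcal A$, the coefficients of $nf_0$ have $\ell^p$ quasi-norm $o(B_j)$, by (26), (11) and $\tau>\alpha$. Now $|x+x'|\ge u$ implies $|x|\ge(1-\varepsilon/2)u$ or $|x'|\ge\varepsilon u/2$. It follows that $f$ satisfies the first condition in (2) at the active levels. At the other levels, this condition follows from (26) and $R\ge R_0$.

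The prior therefore gives probability $1-o(\Sigma_n)$ to $\mathscr F^s_\theta$. As losses are bounded, $\mathcal R'_n$ is at least its Bayes risk minus $o(\Sigma_n)$.

### 5.3. The Bayes risk

The pairs $(z_Q,\Xi|_Q)$ are independent, and they are independent of the rest of the process. The Bayes risk is thus at least the sum of the Bayes risks on the intervals $Q$.

Rescale $Q\subset w_lI'_y$ to $[0,1]$. The intensity becomes $\mu_lf_0/v_l+\sqrt{\mu_l}\,z_Q$, and the loss becomes $r_l/N_l$ times the $\mathbb L^1$ error on $z_Q$. By (25), $f_0\ge yv_l$ on $Q$. The observation can therefore be simulated from a process of intensity $\mu_ly+\sqrt{\mu_l}\,z_Q$, by adding an independent process of known intensity.

It is enough to bound from below the Bayes risk of this more informative experiment. It equals $\mathbb E\,\Phi_y(\ell)$, where
$$\Phi_y(\ell)=\int_0^1\min_{u\in\mathbb R}\sum_z\pi_y(z)\,\ell_z\,|u-z(x)|\,\mathrm dx .$$
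Here the expectation is over a Poisson process $\Xi_0$ of intensity $\mu_ly$ on $[0,1]$, and the likelihood ratios are given by
$$\log\ell_z=\int\log\Big(1+\frac z{y\sqrt{\mu_l}}\Big)\,\mathrm d\Xi_0 .$$

As $\mu_l\to\infty$, these finitely many variables converge jointly in law to $\langle z,G\rangle/\sqrt y-\|z\|_2^2/(2y)$. The limits are the log-likelihood ratios of the observation $z+\sqrt y\,G$. Since $\Phi_y$ is continuous and non-negative, the lower limit of $\mathbb E\,\Phi_y(\ell)$ is at least the Gaussian Bayes risk $V_y$ of $\pi_y$.

We have $\sum_yc_yV_y=V(\nu)$. Therefore
$$\mathcal R'_n\ge\sum_{l\in\mathcal J}\frac{r_l}{N_l}\sum_y\big((1-\varepsilon)c_yN_l-2\big)\big(V_y-o(1)\big)-o(\Sigma_n)=\big((1-\varepsilon)^2V(\nu_0)-o(1)\big)\Sigma_n .$$
Since $\varepsilon$ and $\nu_0$ are arbitrary, $\liminf\mathcal R'_n/\Sigma_n\ge V^*$.

### 5.4. End of the proof

Lemmas 2 and 3 alone give $\mathcal R'_n=O(\Sigma_n)$. The lower bound then shows that $V^*<\infty$.

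Fix $\lambda\in\Lambda$, and put mass $\delta$ at each of the two points $(1,\pm\delta\bar\psi_\lambda)$. This pattern is $1$-admissible for small $\delta>0$, and its value is positive. So $V^*>0$.

Together with (13), this proves Theorem 1. ∎

## References

[Arv77] W. Arveson. Notes on extensions of C\*-algebras. *Duke Mathematical Journal*, 44:329–355, 1977.

[BHM22] Y. Baraud, H. Halconruy and G. Maillard. Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524, 2022.

[Bir87] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *The Annals of Statistics*, 15:995–1012, 1987.

[CDF92] A. Cohen, I. Daubechies and J.-C. Feauveau. Biorthogonal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics*, 45:485–560, 1992.

[DJ98] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *The Annals of Statistics*, 26:879–921, 1998.

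[Efr01] S. Efromovich. Density estimation under random censorship and order restrictions: from asymptotic to small samples. *Journal of the American Statistical Association*, 96:667–684, 2001.

[GL14] A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 159:479–543, 2014.

[JLL04] A. Juditsky and S. Lambert-Lacroix. On minimax density estimation on $\mathbb R$. *Bernoulli*, 10:187–220, 2004.

[Kie82] J. Kiefer. Optimum rates for non-parametric density and regression estimates, under order restrictions. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland, 1982.

[Kom67] J. Komlós. A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:217–229, 1967.

[Pin80] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133, 1980.

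[RSH18] K. Ray and J. Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, 1:101–170, 2018.

[Sar24a] M. Sart. About the optimal estimation of a density with infinite support under Hellinger loss. *Electronic Journal of Statistics*, 18:4526–4577, 2024.

[Sar24b] M. Sart. Non-linear wavelet density estimation on the real line. HAL preprint, 2024.

[Sar24c] M. Sart. Adaptive and optimal estimation under shape and smoothness constraints. Preprint, November 2024.
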